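# Adaptive kernel predictors from a single fixed-point equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lauditi, Bordelon and Pehlevan argued, by a saddle point calculation, that infinitely wide Bayesian networks in the feature-learning regime are kernel machines whose kernels solve a min-max problem. Existing rigorous arguments build a large deviation principle one layer at a time. Here we give a short proof that treats all layers at once. The kernels and outputs are jointly the fixed point of one average of independent terms, and the action is the Chernoff exponent of that average. The proof needs only Markov's and Jensen's inequalities, the law of large numbers and compactness. It covers multilayer perceptrons (MLPs) and convolutional networks (CNNs) of any depth, general losses, and activations such as ReLU and tanh. We also derive the saddle point equations and the test kernel, and show that for ReLU these equations require a hypothesis that the min-max problem does not.

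## 1. Introduction

Kernel machines are among the few learning models whose predictions can be written in closed form, so it is valuable to know when a neural network is one. Infinitely wide networks in the lazy regime are kernel machines, but their kernel is fixed before training and no features are learned. Lauditi, Bordelon and Pehlevan (2025), hereafter LBP, found that networks in the rich regime also have predictors of the form

$$f(x)=\sigma\Big(\sum_{\mu=1}^P a_\mu K(x,x_\mu)\Big),\tag{1}$$

with a kernel that depends on the data. Their main result concerns Bayesian networks. It says that this kernel, the *adaptive Neural Bayesian Kernel* (aNBK), solves a min-max problem.

Their derivation evaluates an oscillatory integral at a saddle point, without error control. The rigorous arguments now available pass through a good deal of large deviation theory, applied again at each layer. Here we ask how little is needed.

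The key observation is that depth can be removed from the probabilistic argument. The kernels of all layers, together with the outputs, form the fixed point of a single average of $N$ independent random maps. Our contributions are as follows.

1. We give a short, self-contained proof of the aNBK theorem (Theorem 1, Appendix A). It uses no large deviation theorem and no nondegeneracy assumption on the kernels.
2. We deduce LBP's saddle point equations and their formula for the test kernel (Theorem 2).
3. We show by examples that our growth hypothesis on the activation, and the regularity hypothesis in Theorem 2, cannot simply be dropped (Section 4).

### 1.1 Related works

**Neural networks as kernel machines.** The lazy limits go back to Neal (1996), Lee et al. (2018) and Jacot et al. (2018). For gradient flow with weight decay in homogeneous networks, Bordelon and Pehlevan (2022) expressed the final predictor through the final tangent kernel.

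**Adaptive kernels.** Yang et al. (2023) obtained feature learning at infinite width by rescaling the likelihood, and Fischer et al. (2024) derived a large deviation action for the kernels. The action and the predictor studied here are those of LBP.

**Rigorous large deviations.** Large deviation principles under the prior were proved by Macci, Pacchiarotti and Torrisi (2024), Vogel (2024) and Andreis et al. (2026), the last of whom also treat posteriors. Bassetti et al. (2026) cover CNNs, and our assumption on the activation is modelled on theirs.

The simplest rigorous route to the aNBK theorem that we know combines the finite-input argument of Macci et al. (2026) with Papagiannouli et al. (2026). At each layer it uses Cramér's theorem, exponential equivalence and the conditioning lemma of Chaganty (1997). That lemma requires joint lower semicontinuity of the conditional rate, which Macci et al. obtain from epi-convergence of Legendre transforms, repairing a gap in Vogel's argument. The contraction principle and Varadhan's lemma then give the posterior for the squared loss. These works prove more than concentration, including results in function space.

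Our proof needs no induction on large deviation principles, no semicontinuity of a rate function, and none of these transfer theorems. We borrow the square-root representation of a Gaussian layer from the works above, and Lemma 1 is a pathwise relative of their exponential equivalence step. Lemma 2 is Cramér's lower bound, proved by the classical truncation and tilting (Dembo and Zeitouni, 1998). Studying the root of an empirical equation through the equation itself is standard for M-estimators (see Kester and Kallenberg, 1986). Our addition is to apply this idea to all layers and the readout together.

## 2. Preliminaries

We present MLPs here and treat CNNs in Appendix C. Fix inputs $x_1,\dots,x_n\in\mathbb R^D$. The first $P$ are training inputs and the rest are test inputs. A network with $L$ hidden layers of width $N$ computes

$$h^1_\mu=\frac{W^0x_\mu}{\sqrt D},\qquad h^{\ell+1}_\mu=\frac{W^\ell\phi(h^\ell_\mu)}{\sqrt N},\qquad s_\mu=\frac{w^L\cdot\phi(h^L_\mu)}{\gamma_0N},\qquad f(x_\mu)=\sigma(s_\mu).\tag{2}$$

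We assume that $\phi$ is the sum of a Lipschitz function and a continuous function that is $o(|u|)$ at infinity. This includes ReLU, tanh, the identity and every positively homogeneous function of degree in $(0,1]$. The readout $\sigma$ is continuous. The loss, viewed as a function $\mathcal L(s)$ of $s_1,\dots,s_P$, is nonnegative and continuously differentiable. The error signal $\Delta=-\nabla\mathcal L(s)\in\mathbb R^n$ vanishes on the test coordinates.

Under the prior $\mathbb P$, the weights of layer $\ell$ are independent $\mathcal N(0,1/\lambda_\ell)$ variables. The posterior is

$$d\mathbb Q_N=Z_N^{-1}e^{-NF}\,d\mathbb P,\qquad F=\beta\gamma_0^2\,\mathcal L(s).\tag{3}$$

This is the stationary law of LBP's noisy gradient flow and the starting point of their derivation. The parameters $\beta,\gamma_0,\lambda_\ell>0$ stay fixed as $N\to\infty$.

Write $\Phi^0_{\mu\nu}=x_\mu\cdot x_\nu/D$ and $(\Phi^\ell_N)_{\mu\nu}=\phi(h^\ell_\mu)\cdot\phi(h^\ell_\nu)/N$, and let $s_N=(s_\mu)_{\mu\le n}$. The order parameter

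$$X_N=(\Phi^1_N,\dots,\Phi^L_N,s_N)$$

takes values in $\mathcal X=\mathbb S_+^L\times\mathbb R^n$, where $\mathbb S_+$ is the cone of positive semidefinite $n\times n$ matrices.

## 3. Adaptive kernel limits

### 3.1 aNBK

For $K\in\mathbb S_+$ and symmetric $B$, define the single-site partition function

$$\mathcal Z_\ell(K,B)=\mathbb E_{h\sim\mathcal N(0,K/\lambda_{\ell-1})}\,e^{-\frac12\phi(h)^\top B\phi(h)}\in(0,\infty].$$

For $X=(\Phi^1,\dots,\Phi^L,s)\in\mathcal X$ and dual variables $\hat X=(\hat\Phi^1,\dots,\hat\Phi^L,\hat s)$, with each $\hat\Phi^\ell$ symmetric, the action is

$$S(X,\hat X)=F(s)+\gamma_0\,\hat s\cdot s-\frac{\hat s^\top\Phi^L\hat s}{2\lambda_L}-\sum_{\ell=1}^L\Big[\tfrac12\operatorname{Tr}\Phi^\ell\hat\Phi^\ell+\log\mathcal Z_\ell(\Phi^{\ell-1},\hat\Phi^\ell)\Big].\tag{4}$$

This is the action of LBP's Appendix A, with one normalized $\mathcal Z_\ell$ for each hidden layer. Set

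$$\bar S(X)=\sup_{\hat X}S(X,\hat X),\qquad S_\star=\inf_{\mathcal X}\bar S,\qquad \mathcal M=\{X:\bar S(X)=S_\star\}.\tag{5}$$

**Theorem 1.**

(a) *The set $\mathcal M$ is nonempty and $-N^{-1}\log Z_N\to S_\star$. For every open $O\supset\mathcal M$, the probability $\mathbb Q_N(X_N\notin O)$ tends to zero exponentially fast. Every posterior moment of $X_N$ is bounded in $N$.*

(b) *Every $X\in\mathcal M$ satisfies $s=(\beta/\lambda_L)\Phi^L\Delta$. Thus, at every training or test input $x$, it predicts*

$$f_{\rm aNBK}(x)=\sigma\Big(\frac{\beta}{\lambda_L}\sum_{\mu=1}^P\Delta_\mu\Phi^L(x_\mu,x)\Big).\tag{6}$$

(c) *Suppose $\sigma(s)=s$ and $\mathcal L=\frac12\sum_{\mu\le P}(y_\mu-s_\mu)^2$. Let $\Phi^L_{\rm tr}$ be the training block of $\Phi^L$, and let $\Phi^L(x)=(\Phi^L(x_\mu,x))_{\mu\le P}$. Then*

$$f_{\rm aNBK}(x)=\Phi^L(x)^\top\Big[\Phi^L_{\rm tr}+\frac{\lambda_L}{\beta}I\Big]^{-1}y,\tag{7}$$

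*and eliminating $(s,\hat s)$ replaces the first three terms of (4) by $\frac{\gamma_0^2}{2}\,y^\top(I/\beta+\Phi^L_{\rm tr}/\lambda_L)^{-1}y$.*

If $\mathcal M$ is a single point, as LBP tacitly assume, then $X_N$ converges to it in probability and in every moment. In particular, the predictor is deterministic in the limit. Without uniqueness, (a) still shows that a sampled network satisfies the identity in (b) up to an error that vanishes in probability.

*Proof sketch.* Under the prior, $X_N$ solves $X=\frac1N\sum_iT(X,g_i)$ for independent standard Gaussian vectors $g_i$. The solution is close to a given $X$ exactly when $X$ nearly solves this equation. The latter event concerns a sum of independent terms, and its Chernoff exponent is $S-F$. Tilting bounds $Z_N$ from below, and a finite cover bounds the weight outside $O$ from above. Differentiating in $s$ gives (6). The complete proof is in Appendix A.

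We next describe the minimizers. When $\mathcal Z_\ell(\Phi^{\ell-1},\hat\Phi^\ell)$ is finite, let $\langle\cdot\rangle_\ell$ denote the average under the single-site law

$$p_\ell(dh)\propto e^{-\frac12\phi(h)^\top\hat\Phi^\ell\phi(h)}\,\mathcal N(0,\Phi^{\ell-1}/\lambda_{\ell-1})(dh).$$

LBP's remaining saddle point equations are

$$\Phi^\ell=\langle\phi(h)\phi(h)^\top\rangle_\ell,\tag{8}$$

$$\hat s=\beta\gamma_0\Delta,\qquad\hat\Phi^L=-\frac{\hat s\hat s^\top}{\lambda_L},\qquad\hat\Phi^\ell=(\Phi^\ell)^{-1}-\lambda_\ell(\Phi^\ell)^{-1}\langle hh^\top\rangle_{\ell+1}(\Phi^\ell)^{-1}\quad(\ell<L).\tag{9}$$

Call $\hat\Phi^\ell$ *regular* if $\mathcal Z_\ell(\Phi^{\ell-1},t\hat\Phi^\ell)<\infty$ for some $t>1$.

**Theorem 2.** *Let $X\in\mathcal M$.*

(a) *The training block of $X$ solves the min-max problem posed on the training inputs alone.*

(b) *If (8) holds on the training block at layer $\ell$ for some $P\times P$ dual, then it holds on all $n$ inputs with that dual padded by zeros.*

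(c) *Let $n=P$ and suppose the inverses in (9) exist. Generate the duals by (9), from $\ell=L$ downward. If each is regular, then they attain the supremum in (5), and (8) holds at every layer. Regularity is automatic when $\phi$ is linear or $o(|u|)$.*

Part (b) is LBP's prescription for the test kernel. The proof is in Appendix B.

### 3.2 aNTK

LBP's second predictor, the adaptive Neural Tangent Kernel, comes from the flow $\dot\theta=-\gamma_0^2N\nabla_\theta\mathcal L-\lambda\theta$, with $s$ homogeneous of degree $\kappa$ in $\theta$. We recall the argument of Bordelon and Pehlevan (2022), which we have no way to shorten.

Let $K_t(x,x')=\gamma_0^2N\,\nabla_\theta s(x)\cdot\nabla_\theta s(x')$. Along a trajectory on which the chain rule holds, Euler's identity gives $\dot s=K_t\Delta_t-\kappa\lambda s$. Hence

$$s_t=e^{-\kappa\lambda t}s_0+\int_0^te^{-\kappa\lambda(t-u)}K_u\Delta_u\,du.$$

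Suppose that $s,K,\Delta$ converge locally uniformly in time as $N\to\infty$, and that the limiting $K_t,\Delta_t$ converge as $t\to\infty$. Then $s_\infty=K_\infty\Delta_\infty/(\kappa\lambda)$, which has the form (1). As in LBP, this convergence is assumed rather than proved.

## 4. Infinitely-wide two-layer networks with unbounded activations

Take $L=1$, the squared loss, and $\beta=\gamma_0=\lambda_0=\lambda_1=1$. Abbreviate $\mathcal Z(B)=\mathcal Z_1(\Phi^0,B)$.

**Superlinear activations have no minimizer.** Let $\phi(u)=u_+^\kappa$ with $\kappa>1$, let $n=P=1$, and take $x_1\ne0$ and $y\ne0$. Then $\mathcal Z(B)=\infty$ for $B<0$. By Jensen's inequality, the supremum over $\hat\Phi^1$ is zero whenever $\Phi^1\ge\mathbb E\phi(h)^2$. After eliminating $(s,\hat s)$, the objective is everywhere positive, and it equals $y^2/(2+2\Phi^1)$ for large $\Phi^1$. Its infimum is therefore not attained.

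**For ReLU, equation (8) can fail.** Take the nine training inputs $\sqrt5e_1,\pm\sqrt5e_2,\dots,\pm\sqrt5e_5$ in $\mathbb R^5$. Then $h=(t,\pm z_1,\dots,\pm z_4)$ with $(t,z)$ standard Gaussian. Put $v=(1,-\frac14,\dots,-\frac14)$ and $\hat\Phi=-vv^\top$.

Since $v\cdot\phi(h)=t_+-\frac14\|z\|_1$ and $\|z\|_1\le2|z|$, the tilted density of $(t,z)$ is at most a constant times

$$\exp\big(-\tfrac12t_-^2-\tfrac14t_+\|z\|_1-\tfrac38|z|^2\big).$$

Integrating over $z$ leaves $O(t^{-4})$ as $t\to+\infty$. So $\mathcal Z(\hat\Phi)$ and $K_0=\langle\phi\phi^\top\rangle_1$ are finite. Let $e$ be the first coordinate vector of $\mathbb R^9$, set $K=K_0+ee^\top$, and choose the labels $y=(I+K)v$.

By Jensen's inequality, $B=\hat\Phi$ maximizes $-\frac12\operatorname{Tr}BK_0-\log\mathcal Z(B)$. Moreover, $\mathcal Z(B)<\infty$ forces $B_{11}\ge-1=\hat\Phi_{11}$, as one sees by letting $t\to\infty$ with $|z|\le1$. Hence $\hat\Phi$ remains a maximizer when $K_0$ is replaced by $K$. It follows that $\hat X=(\hat\Phi,v)$ attains the inner supremum at the point $(K,Kv)$.

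For every $X=(\Phi,s)$ we have $S(X,\hat X)=\frac12|y-s-v|^2+\text{const}$, and the square vanishes at $(K,Kv)$. So this point is a minimizer, and every minimizer has $\Delta=y-s=v$. Equation (9) then returns the dual $\hat\Phi$, while Theorem 1(b) gives

$$\Phi v=s=Kv=K_0v+e.$$

Thus $\Phi\ne K_0$, and (8) fails at every minimizer. Theorem 1 is unaffected.

The extra rank-one term resembles the outlier and condensed neurons described by van Meegen and Sompolinsky (2025) and Baglioni et al. (2026).

## 5. Discussion

The aNBK theorem follows from one estimate on a sum of independent vectors. The architecture enters only through the triangular form of the map $T$ and the bounds (A4), which is why CNNs need no separate argument. The min-max problem is also more robust than its stationarity equations, since it remains valid for ReLU when they fail.

We have not addressed uniqueness of the minimizer, training sets that grow with the width, or convergence of the dynamics in Section 3.2.

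## A. Deep Bayesian MLPs

We prove Theorem 1. We view $\mathcal X$ as a closed subset of a Euclidean space, with the trace inner product on matrices.

### A.1 One fixed-point equation

Under the prior, given the earlier layers, the neurons of layer $\ell$ have independent preactivation vectors with law $\mathcal N(0,\Phi_N^{\ell-1}/\lambda_{\ell-1})$. Given all hidden layers, $s_N$ has law $\mathcal N(0,\Phi^L_N/(\gamma_0^2\lambda_LN))$.

Let $g=(g^1,\dots,g^{L+1})$ be standard Gaussian in $\mathbb R^d$, where $d=n(L+1)$, and let $g_1,\dots,g_N$ be independent copies. With $A_\ell=(\Phi^\ell/\lambda_\ell)^{1/2}$ and $u^{\otimes2}=uu^\top$, define

$$T(X,g)=\big(\phi(A_0g^1)^{\otimes2},\dots,\phi(A_{L-1}g^L)^{\otimes2},\ \gamma_0^{-1}A_Lg^{L+1}\big),\qquad T_N(X)=\frac1N\sum_{i=1}^NT(X,g_i).$$

The first block of $T_N(X)$ does not depend on $X$, and each later block depends only on the preceding block of $X$. Hence $L+1$ iterations of $T_N$, from any starting point, reach its unique fixed point. By the description above, this fixed point has the prior law of $X_N$. The posterior density depends only on $X_N$, so we may identify the two:

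$$X_N=T_N(X_N)=T_N^{L+1}(X)\qquad\text{for every }X\in\mathcal X.\tag{A1}$$

Given $X$, put $\xi=T(X,g)-X$. Then $\bar\xi=T_N(X)-X$ is a mean of $N$ independent copies of $\xi$. Given $\hat X$, put $a=(-\frac12\hat\Phi^1,\dots,-\frac12\hat\Phi^L,\gamma_0\hat s)$. The blocks of $g$ are independent, so (4) says exactly that

$$S(X,\hat X)=F(X)-\log\mathbb Ee^{a\cdot\xi}.\tag{A2}$$

Thus $\bar S=F+I$, where $I(X)=-\inf_a\log\mathbb Ee^{a\cdot\xi}\ge0$. At the fixed point of $X\mapsto\mathbb ET(X,g)$, Jensen's inequality gives $I=0$. In particular, $S_\star<\infty$.

### A.2 Two lemmas

Let $\Omega_R=\{\frac1N\sum_i|g_i|^2\le R\}$. Since $\mathbb Ee^{|g|^2/4}=2^{d/2}$, Markov's inequality gives

$$\mathbb P(\Omega_R^c)\le(2^{d/2}e^{-R/4})^N.\tag{A3}$$

Our assumption on $\phi$ yields

$$|T(X,g)|\le C(1+|X|)(1+|g|^2),\qquad\lim_{Y\to X}\ \sup_g\frac{|T(Y,g)-T(X,g)|}{1+|g|^2}=0.\tag{A4}$$

The first bound follows from linear growth. For the second, the matrix square root is continuous, so it suffices that $\sup_g|\phi(A'g)-\phi(Ag)|/(1+|g|)\to0$ as $A'\to A$. This is clear for the Lipschitz part of $\phi$. For the other part, the ratio is uniformly small for large $g$, and uniform continuity handles bounded $g$.

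**Lemma 1.** *On $\Omega_R$ we have $|X_N|\le C'(1+R)^{L+1}$. Moreover, given $X$, $R$ and $\varepsilon>0$, there is $\delta>0$, independent of $N$, with the following property on $\Omega_R$: if one of $|X_N-X|$ and $|\bar\xi|$ is below $\delta$, then the other is below $\varepsilon$.*

*Proof.* Iterating the first bound in (A4), starting from $0$, gives the first claim. The second bound gives $|T_N(Y)-T_N(X)|\le\omega(|Y-X|)$ on $\Omega_R$, where $\omega$ is nondecreasing, independent of $N$, and tends to $0$ at $0$. Let $v_k=|T_N^k(X)-X|$. By (A1), $v_1=|\bar\xi|$ and $v_{L+1}=|X_N-X|$. The triangle inequality and $T_N(X_N)=X_N$ give

$$v_{k+1}\le v_1+\omega(v_k),\qquad v_1\le v_{L+1}+\omega(v_{L+1}).$$

These prove the two implications. ∎

**Lemma 2.** *If $c>I(X)$ and $\delta>0$, then $\mathbb P(|\bar\xi|<\delta)\ge\frac12e^{-cN}$ for all large $N$.*

*Proof.* Let $\rho=2c/\delta$. The smooth functions $\Lambda_r(a)=\log\mathbb E[e^{a\cdot\xi};|g|\le r]$ increase, as $r\to\infty$, to a limit greater than $-c$. By compactness, there is an $r$ with $\Lambda_r>-c$ throughout the ball $|a|\le\rho$.

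The function $\Lambda_r(a)+c|a|^2/\rho^2$ is nonpositive at the origin and positive on the boundary of this ball. It therefore has an interior minimizer $a$. There $m=\nabla\Lambda_r(a)=-2ca/\rho^2$, so that

$$|m|<\delta,\qquad a\cdot m\le0<c+\Lambda_r(a).$$

Tilt each $g_i$ by the density $e^{a\cdot\xi-\Lambda_r(a)}\mathbf 1_{|g|\le r}$, under which $\xi$ has mean $m$. By the law of large numbers, the event $\{|\bar\xi|<\delta,\ a\cdot\bar\xi<c+\Lambda_r(a)\}$ has tilted probability at least $\frac12$ for large $N$. On this event the product density is at most $e^{cN}$. ∎

### A.3 Concentration

*Lower bound.* Given $\varepsilon>0$, choose $X$ with $\bar S(X)<S_\star+\varepsilon$, and put $c=I(X)+\varepsilon$. By (A3), choose $R$ with $\mathbb P(\Omega_R^c)\le e^{-(c+1)N}$. By Lemma 1, there is $\delta>0$ such that $F(X_N)\le F(X)+\varepsilon$ on $\Omega_R\cap\{|\bar\xi|<\delta\}$. For large $N$, Lemma 2 gives

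$$Z_N\ge e^{-N(F(X)+\varepsilon)}\big(\tfrac12e^{-cN}-e^{-(c+1)N}\big).$$

Since $\varepsilon$ is arbitrary,

$$\liminf_NN^{-1}\log Z_N\ge-S_\star.\tag{A5}$$

*Upper bound.* Now fix $R$ with $\mathbb P(\Omega_R^c)\le e^{-(S_\star+1)N}$. On $\Omega_R$, Lemma 1 confines $X_N$ to a fixed compact set $\mathcal C$.

Given $X$ and $c<\bar S(X)$, choose $\hat X$ with $\eta=S(X,\hat X)-c>0$. By Lemma 1, $X$ has a neighbourhood $U$, independent of $N$, such that $F(X_N)\ge F(X)-a\cdot\bar\xi-\eta$ on $\Omega_R\cap\{X_N\in U\}$. Independence and (A2) give

$$\mathbb E\big[e^{-NF(X_N)};\ \Omega_R,\ X_N\in U\big]\le e^{N(\eta-F(X))}\big(\mathbb Ee^{a\cdot\xi}\big)^N=e^{-cN}.\tag{A6}$$

*Conclusion.* If $O\supset\mathcal M$ is open, every point of the compact set $\mathcal C\setminus O$ admits some $c>S_\star$ in (A6). Take a finite subcover, and use $F\ge0$ on $\Omega_R^c$. This gives

$$\mathbb E\big[e^{-NF(X_N)};\ X_N\notin O\big]\le Ce^{-c'N}\qquad\text{for some }c'>S_\star.$$

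Dividing by $Z_N$ and using (A5) proves exponential concentration. If $\mathcal M$ were empty, the choice $O=\varnothing$ would give a contradiction. Covering all of $\mathcal C$, with any fixed $c<S_\star$, gives the upper bound that matches (A5).

Finally, (A3) and (A5) give $\mathbb Q_N(\Omega_R^c)\le e^{N(C-R/4)}$ for all $R$ and $N$. Together with the first claim of Lemma 1, this bounds every moment. Part (a) is proved.

### A.4 The predictor

The supremum over $\hat s$ in (4) is infinite unless $s=\Phi^Lv/(\gamma_0\lambda_L)$ for some $v$. In that case it is attained at $\hat s=v$, and the first three terms of (4) become

$$V(\Phi^L,v)=F\Big(\frac{\Phi^Lv}{\gamma_0\lambda_L}\Big)+\frac{v^\top\Phi^Lv}{2\lambda_L}.\tag{A7}$$

At a minimizer, $\nabla_vV=0$. This reads $\Phi^Lv=\beta\gamma_0\Phi^L\Delta$, which is (b).

For the squared loss, $V$ is convex in $v$, and $\Delta=y-s$ on the training coordinates. The same equation then gives $\Delta=(I+\beta\Phi^L_{\rm tr}/\lambda_L)^{-1}y$ on those coordinates. Substituting into (6), and into (A7) with $v=\beta\gamma_0\Delta$, proves (c). ∎

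## B. Saddle point equations and the test kernel

We prove Theorem 2. Define

$$I_\ell(K\mid K')=\sup_B\Big\{-\tfrac12\operatorname{Tr}BK-\log\mathcal Z_\ell(K',B)\Big\},$$

which is convex in $K$. Then $\bar S$ is the sum of the terms $I_\ell(\Phi^\ell\mid\Phi^{\ell-1})$ and the readout term (A7). For any law $p$ with finite second moments, Jensen's inequality gives

$$I_\ell\big(\mathbb E_p\phi\phi^\top\mid K'\big)\le\operatorname{KL}\big(p\,\|\,\mathcal N(0,K'/\lambda_{\ell-1})\big).\tag{B1}$$

**Lemma 3.** *Suppose $\hat\Phi$ attains the supremum in $I_\ell(\Phi^\ell\mid\Phi^{\ell-1})$. Then $E=\Phi^\ell-\langle\phi\phi^\top\rangle_\ell$ is well defined. It vanishes if $\operatorname{Tr}\hat\Phi E\ge0$, and it vanishes if $\hat\Phi$ is regular.*

*Proof.* Take $B$ with $\mathcal Z_\ell(\Phi^{\ell-1},B)<\infty$, and put $q=\frac12\phi^\top(\hat\Phi-B)\phi$. For $0<t\le1$, comparing $\hat\Phi$ with $\hat\Phi+t(B-\hat\Phi)$ gives

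$$\tfrac12\operatorname{Tr}(\hat\Phi-B)\Phi^\ell\le t^{-1}\log\langle e^{tq}\rangle_\ell\le\big\langle(e^{tq}-1)/t\big\rangle_\ell.$$

As $t\downarrow0$, the last integrand decreases to $q$. Hence $q$ is integrable and $\langle q\rangle_\ell$ obeys the same lower bound. The choices $B=0$ and $B=I$ show that $|\phi|^2$ is integrable, and the bound becomes

$$\operatorname{Tr}BE\ge\operatorname{Tr}\hat\Phi E.$$

By linear growth of $\phi$, every sufficiently small $B$ is admissible. So $\operatorname{Tr}\hat\Phi E\ge0$ forces $E=0$. If $\hat\Phi$ is regular, taking $B=t\hat\Phi$ with $t>1$ gives this inequality. ∎

*Proof of (a).* Padding duals by zeros shows that each term of $\bar S(X)$ is at least the corresponding term for the training block. The two problems have the same minimum by Theorem 1(a), because $Z_N$ does not involve the test inputs. So equality holds term by term, and the training block is a minimizer.

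*Proof of (b).* By Jensen's inequality, a dual that satisfies (8) attains the supremum in the training problem. By the termwise equality just proved, its padded version attains the supremum in the full problem. The training block of $E$ is zero, so $\operatorname{Tr}\hat\Phi^\ell E=0$, and Lemma 3 applies.

*Proof of (c).* The vector $\hat s=\beta\gamma_0\Delta$ attains its supremum by Appendix A.4. We descend from $\ell=L$, assuming (8) at layer $\ell+1$ when $\ell<L$. Set

$$G_L(K)=V(K,\hat s),\qquad G_\ell(K)=\operatorname{KL}\big(p_{\ell+1}\,\|\,\mathcal N(0,K/\lambda_\ell)\big)\quad(\ell<L).$$

For $\ell<L$, regularity and Hölder's inequality show that $p_{\ell+1}$ has finite second moments. Thus, for $K$ near $\Phi^\ell$,

$$G_\ell(K)=\text{const}+\tfrac12\log\det K+\tfrac{\lambda_\ell}2\operatorname{Tr}K^{-1}\langle hh^\top\rangle_{\ell+1}.$$

By (B1), $G_\ell(K)\ge I_{\ell+1}(\Phi^{\ell+1}\mid K)$. Equality holds at $K=\Phi^\ell$, as one sees by taking $B=\hat\Phi^{\ell+1}$.

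Since $X$ minimizes $\bar S$, for every $\ell\le L$ the matrix $\Phi^\ell$ is a local minimizer of $I_\ell(K\mid\Phi^{\ell-1})+G_\ell(K)$. Direct differentiation gives $\nabla G_\ell(\Phi^\ell)=\frac12\hat\Phi^\ell$, with $\hat\Phi^\ell$ as in (9). By convexity along segments, $\Phi^\ell$ therefore minimizes

$$I_\ell(K\mid\Phi^{\ell-1})+\tfrac12\operatorname{Tr}\hat\Phi^\ell K$$

over all of $\mathbb S_+$. Take $K=\mathbb E_p\phi\phi^\top$, where $p$ is the single-site weight restricted to $|h|\le r$ and normalized. Applying (B1) and letting $r\to\infty$ gives

$$I_\ell(\Phi^\ell\mid\Phi^{\ell-1})\le-\tfrac12\operatorname{Tr}\hat\Phi^\ell\Phi^\ell-\log\mathcal Z_\ell(\Phi^{\ell-1},\hat\Phi^\ell).$$

So $\mathcal Z_\ell$ is finite and $\hat\Phi^\ell$ attains the supremum. Regularity and Lemma 3 now give (8) at layer $\ell$, completing the induction.

If $\phi(u)=o(|u|)$, then $\mathcal Z_\ell$ is finite everywhere. If $\phi$ is linear, $\mathcal Z_\ell$ is a Gaussian integral, which is finite on an open set of duals. In both cases regularity is automatic. ∎

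## C. Deep Bayesian CNNs

In LBP's convolutional network, $N$ counts channels. The preactivation $h$ of one channel is indexed by an input $\mu$ and a position $a$, and $\mathcal S^\ell$ is the set of filter offsets. Replace $\phi(h)\phi(h)^\top$ throughout by

$$\Psi_\ell(h)_{\mu a,\nu a'}=\sum_{b\in\mathcal S^\ell}\phi(h_{\mu,a+b})\phi(h_{\nu,a'+b})\quad(\ell<L),\qquad\Psi_L(h)_{\mu\nu}=\sum_a\phi(h_{\mu a})\phi(h_{\nu a}).$$

Correspondingly, replace $\phi^\top B\phi$ by $\operatorname{Tr}B\Psi_\ell$. Let $\Phi_N^\ell$ be the channel average of $\Psi_\ell$, and let $\Phi^0$ be the Gram matrix of the input patches divided by the number of input channels.

The channels of layer $\ell$ are again conditionally independent with law $\mathcal N(0,\Phi_N^{\ell-1}/\lambda_{\ell-1})$, and the conditional law of $s_N$ is unchanged. Each $\Psi_\ell$ is positive semidefinite, is linear in $\phi\phi^\top$, and commutes with restriction to the training inputs. Hence (A1)–(A4) hold with a larger $d$, and the proofs of Theorems 1 and 2 apply unchanged.
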